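\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{proposition}{\quad Proposition}
\newtheorem{lemma}[proposition]{\quad Lemma}
\newtheorem{corollary}[proposition]{\quad Corollary}
\newtheorem{theorem}[proposition]{\quad Theorem}

\begin{document}

\title{The Whittle Index Policy for Regular Packet Delivery Has an
Unbounded Worst-Case Cost Ratio in the Large Population Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that share unreliable channels must often deliver their packets at
regular intervals. Guo, Singh, Kumar and Niu proved that the Whittle Index
Policy for this problem is asymptotically optimal, provided that its fluid
model has a global attractor. We show that without this assumption the
policy has no constant-factor cost guarantee, however generously channels
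are provided. For every $\rho\in(0,1]$ there is a $c>0$ such that, for every
$\epsilon>0$, some system with twelve client classes and no energy cost
behaves as follows. For all large populations $N$ that are multiples of a
fixed integer, and from every initial state, the long-run cost of the policy
is at least $cN$. Yet a fixed periodic schedule that uses only a fraction
$\rho$ of the channels costs at most $\epsilon N$. The fluid equilibrium of
the system is locally attracting. The loss comes from a periodic regime that
the system enters rarely and leaves even more rarely. The constant $c$ is
small, and the error probabilities of the classes are widely separated.
\end{abstract}

\section{Introduction}
A controller that relies on wireless sensors needs to hear from each of them
regularly. Guo, Singh, Kumar and Niu \cite{GSKN} model this by giving every
client an inter-delivery threshold, and charging for each slot by which it is
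exceeded and for each transmission. They compute the Whittle index
\cite{Whittle} of this restless bandit. Using \cite{WW,Verloop}, they show
that the index policy is asymptotically optimal as the numbers of clients and
channels grow in proportion. The proof assumes that the fluid model has a
global attractor (their Assumption~1). They regard this as mild, because each
finite system has a single recurrent class.

We ask how much of their theorem survives without the assumption. For general
restless bandits it cannot be dropped \cite{WW,GGY,Hong23}; in the examples of
\cite{GGY}, an unstable equilibrium gives way to a cycle. Unbounded ratios are
known for specially designed discounted bandits \cite{Ghosh} and for
non-preemptive machine repair \cite{GMS}, and there are other policies that
need no attractor \cite{Hong23,Hong24}. Those counterexamples do not apply
here, since an arm in \cite{GSKN} is just an age counter with a unit penalty.
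For such counters the published evidence is favorable. With a linear age cost,
Maatouk et al.\ \cite{Maatouk} prove local optimality of the index policy, and
global optimality under a recurrence assumption. Kriouile et al.\
\cite{Kriouile} prove global optimality for two classes, under a condition on
the fraction of clients served. We know of no published counterexample for
the model of \cite{GSKN}.

In this paper we construct systems with twelve classes in which the optimal
cost per client tends to zero, while that of the index policy stays above a
positive constant (Theorem~\ref{th:main}). The limits are taken as in
\cite{GSKN}: the classes are fixed, the horizon tends to infinity, and then
the population does. The result holds for every initial state and
tie-breaking rule, and needs no energy cost. It remains true if the competing
schedule gets no feedback and only an arbitrarily small fixed fraction of the
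channels. The cost ratio is exponential in the largest threshold.

The main difficulty is that the fluid equilibrium is locally attracting
(Proposition~\ref{pr:local}). Exhibiting a second attractor is therefore not
enough, since the finite system moves between attractors through rare events.
We must show that it spends its time at the bad one. Section~III reduces the
policy to a priority rule. Section~IV builds a periodic regime in which
several classes keep each other synchronized. Section~V shows that errors on
the less reliable channels can lead the system into this regime from any
state, and Section~VI compares the probabilities of entering and leaving it.
The mutual blocking of classes is in the spirit of Kumar and Seidman
\cite{KS}, and the comparison of rare events follows the idea of
\cite{FW,Ellison}.

\section{System Model}
We use the finite-state model of \cite{GSKN}. There are $N$ clients, and at
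most $L=\alpha N$ of them are scheduled in each slot. An attempt by client
$n$ succeeds with probability $p_n\in(0,1)$, independently of everything
else, and we write $q_n=1-p_n$. The state $Y_n(t)$ is the time since the last
delivery, truncated at the threshold $\tau_n$. Thus $Y_n(t+1)=0$ after a
success in slot $t$, and $Y_n(t+1)=(Y_n(t)+1)\wedge\tau_n$ otherwise. With
$U_n(t)$ indicating an attempt, slot $t$ costs
\begin{align*}
\sum_{n=1}^N\big(\mathbf 1\{Y_n(t)=\tau_n\}+\eta E_nU_n(t)\big).
\end{align*}
The index derived in \cite{GSKN} is
\begin{align}\label{eq:index}
W_n(i)=p_n(i+1)q_n^{\tau_n-i-1}-\eta E_n,\quad 0\le i<\tau_n,
\end{align}
with $W_n(\tau_n)=W_n(\tau_n-1)$. The \textit{Whittle Index Policy} schedules
clients of positive index in decreasing order of index until the channels run
out. Ties may be broken in any way. We denote by $C_\text{ind}$ the lower
limit of its expected time-average cost.

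Clients with equal parameters form a \textit{class}. The parameters and
proportions of the classes, and $\alpha$, stay fixed as $N$ grows. From now
on $\eta=0$, so all indices are positive and all channels are always used.

\section{Reduction to a Priority System}
\subsection{The Client Classes}
Fix $\rho\in(0,1]$. Let $\zeta\le\rho/300$ be the reciprocal of an integer.
Let $a\ge10/\rho$ be an integer that exceeds a large absolute constant, and
put
\begin{align*}
b=a+1,\qquad P=ab.
\end{align*}
The population is scaled by a multiple $m$ of $30/\zeta$. A set of $\mu m$
clients has \textit{mass} $\mu$, and there are $L=(1+2\zeta)m$ channels. The
\textit{usage} of a class in a slot is the mass of its scheduled clients.
Table~\ref{tb:classes} lists the classes. Their total mass is below $3a$.

\begin{table}[!t]
\caption{The twelve classes}\label{tb:classes}
\centering
\begin{tabular}{llll}
\hline
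Class & Mass & Rest time $\theta$ & Role\\
\hline
$A$ & $2/3$ & $a$ & timer\\
$B$ & $1/3+\zeta$ & $b$ & timer\\
$V$ & $2\zeta$ & $1$ & bears the cost\\
$H$ & $2a-3-\zeta$ & $P-1$ & resets the guards\\
$G_A$ & $1$ & $a$ & guard of $A$\\
$G_B$ & $4/3$ & $b$ & guard of $B$\\
$Z_i$, $1\le i\le4$ & $1$ & $a+50-10i$ & controllers\\
$F$ & $1/10$ & $1$ & provides a margin\\
$S$ & $1$ & $1$ & takes spare channels\\
\hline
\end{tabular}
\end{table}

A client with rest time $\theta$ is \textit{due} if $Y\ge\theta-1$. Hence a
client that succeeds in slot $t$ is next due in slot $t+\theta$. A timer
client is \textit{early} if $Y=\theta-2$. All other clients are
\textit{resting}.

The classes $A$, $B$ and $V$ have $\tau=\theta$. The other nine are
\textit{slack} classes, whose thresholds will be far larger than $\theta$.
The \textit{wait} of a due slack client is the number of slots since it
became due. We call $A,B,H,G_A,G_B$ the \textit{clock} classes, and
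$Z_1,\dots,Z_4,F,S$ the \textit{noisy} classes.

\subsection{The Order of the Indices}
We want the due and early clients to be ranked as follows:
\begin{align}\label{eq:order}
\nonumber
&\text{due timers}\succ V\succ H\succ G_A\succ G_B\succ Z_1\succ\cdots\\
&\qquad\succ Z_4\succ F\succ\text{early }B\succ\text{early }A\succ S.
\end{align}
The next lemma achieves this for bounded waits. It is important that $q_0$
does not depend on $J_2$, $q_*$ or $\lambda$.

\begin{lemma}\label{le:order}
For every integer $J_1\ge1$ and $\delta_1\in(0,1)$ there is a
$q_0\in(0,1/2)$ with the following property. For all $J_2\ge J_1$, all
$q_*\in(0,1/2)$ and all sufficiently small $\lambda>0$, the error
probabilities and the slack thresholds can be chosen so that:
\begin{enumerate}
\item Noisy classes have $q\in[q_0,\delta_1/4]$, and the others have
$q\in(0,q_*]$.
\item As $\lambda\to0$, the classes $A,B,V$ have $q=O(\lambda)$, and slack
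classes have $\tau=\Theta(\log(1/\lambda))$.
\item Resting clients are never scheduled.
\item If $n\succ n'$ in \eqref{eq:order}, then $n$ has the larger index,
unless $n'$ is a slack client with wait above $J_1$. If $n$ is due and not
noisy, the exception requires a wait above $J_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each slack class will have an error probability in some interval
$[\bar q/2,\bar q]$, and index $\sigma\lambda$ at wait $0$. By
\eqref{eq:index}, its index is then at most $\bar q\sigma\lambda$ while it
rests. At waits up to $J$, its index is at most $\lambda$ times the
\textit{$J$-ceiling} $\sigma(J+1)(2/\bar q)^J$.

We choose the numbers $\sigma$ from the bottom of \eqref{eq:order} upwards.
For $S$ take $\sigma=1$ and $\bar q=\delta_1/4$. Let $\sigma_0$ exceed the
$J_1$-ceiling of $S$. For $F,Z_4,\dots,Z_1$ in turn, take $\sigma$ above
$2\sigma_0$ and above all previous $J_1$-ceilings, and put
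$\bar q=\min\{\delta_1/4,1/(2\sigma)\}$. Let $q_0$ be half the smallest
$\bar q$ so far. For $G_B,G_A,H$ in turn, take $\sigma$ above all previous
$J_2$-ceilings, and put $\bar q=\min\{q_*,1/(2\sigma)\}$.

The index at wait $0$ is $(1-q)\theta q^j$, where $j=\tau-\theta$. As $q$
ranges over $[\bar q/2,\bar q]$, this covers an interval, and the intervals
for consecutive large $j$ overlap. So every small value $\sigma\lambda$ is
attained, with $j=\Theta(\log(1/\lambda))$. We take $\lambda$ so small that
$j>J_2$.

The early index of a timer is $(1-q)(\theta-1)q$. Choose $q=O(\lambda)$ to
make it $\sigma_0\lambda$ for $A$ and $2\sigma_0\lambda$ for $B$. Give $V$
the error probability $\lambda$. For small $\lambda$, due timers have index
above $1$, and the index $1-\lambda$ of $V$ exceeds $\lambda$ times every
$J_2$-ceiling. This proves 1), 2) and 4). Finally, resting clients have index
below $\lambda$, while $V$ and $S$ always contain $L$ clients of index at
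least $\lambda$. This proves 3).
\end{proof}

We use these parameters from now on, with $J_1\ge P$. Long waits are removed
by the following observation, which is valid in any state.

\begin{lemma}\label{le:flush}
Consider $\ell\le P$ consecutive slots. Suppose that in these slots the
classes other than $V,F,S$ have total usage at most $0.9\ell-3$, and the
failed attempts of $S$ have mass at most $1$. Then every slack client that is
due in the first slot is scheduled in at least one of them.
\end{lemma}
\begin{proof}
The class $S$ has total usage at least $3$, so one of its clients succeeds
twice. At the second success its wait is below $J_1$. In that slot it is
outranked by all due clients of other classes, and by all clients of $S$ that
have not succeeded since the first slot. All of these are therefore
scheduled.
\end{proof}

\section{A Self-Sustaining Periodic Regime}
\subsection{The Periodic Pattern}
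The \textit{phase} of a timer client is the residue, modulo its rest time, of
the current slot if it is due, and otherwise of the slot in which it is to
become due. An early success lowers the phase by one. A success when due
leaves it unchanged. The client is \textit{aligned} if its phase is $0$.
Aligned clients are early only in slots congruent to $-1$ modulo $a$ or $b$,
which we call \textit{guard slots}. A \textit{period} consists of $P$ slots
starting at a multiple of $P$, and we number them $0,\dots,P-1$.

When \eqref{eq:order} is obeyed, all due timer clients are scheduled. If
their mass is $x$, the classes below $V$ share the capacity $(1-x)^+$. We say
that a slot is \textit{full} if due clock clients have usage at least $1$ in
it.

\begin{lemma}\label{le:pattern}
Suppose that \eqref{eq:order} is obeyed, no clock attempt fails, and the
timers are held aligned. After $4P^2$ slots, whatever the initial state, the
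usages of $H,G_A,G_B$ follow a fixed pattern of period $P$, in which:
\begin{enumerate}
\item Every guard slot is full.
\item In $I=\{3b,\dots,P-3b\}$, the class $H$ is not scheduled, and $G_A$ is
scheduled only at $-1$ modulo $a$. The class $G_B$ has usage $1/3$ at $-2$
modulo $b$, usage $1$ at $-1$ modulo $b$, and no other usage in $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ be the mass of $H$, and let $K(t)$ be the total capacity available to
it in slots $0,\dots,t$ of a period. The capacity is $0$ in slot $0$ and at
least $1/3$ in every other slot. In particular, no client of $H$ is served
twice in a period. Let $r_i(t)$ be the mass not served in slots $0,\dots,t$
of the $i$-th complete period. We claim that
\begin{align*}
r_i(t)\le(h_i-K(t))^+,
\end{align*}
where $h_0=h+P$ and $h_{i+1}=\max\{h,h_i-1/3\}$. This is trivial for $i=0$.
In period $i+1$, let $s\le t$ be the last slot in which $H$ leaves some of
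its capacity unused. If there is none, then $r_{i+1}(t)=h-K(t)$. Otherwise,
the clients unserved after slot $s$ are not yet due, so they were served
after slot $s+1$ in period $i$. Their mass is at most $(h_i-K(s)-1/3)^+$, and
a mass $K(t)-K(s)$ of them is served by slot $t$. The claim follows.

From period $3P$ on we have $h_i=h=K(2a-2)$. Then $H$ takes exactly the
capacity in slots $1,\dots,2a-2$, and all guard clients are due in slot
$2a-1$. The rest of the period is now determined. For $2\le k\le a-1$, the
class $G_A$ fills slot $ka-1$, and $G_B$ has usage $1/3$ in slot $kb-2$ and
$1$ in slot $kb-1$. These slots are distinct. Among them only $2b-2=2a$ is
shared with a timer, and there the load is $2/3+1/3$.

It remains to check four guard slots. The slots $a-1$ and $b-1$ are filled
with the help of $H$. In slot $a^2-1$ all of $G_A$ is due, and in slot $P-1$
a mass $1$ of $G_B$ is due. So these are full as well.
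\end{proof}

Thus the timers hold $H$ in place, $H$ positions the guards, and the guards
keep the timers from being served early.

\subsection{Persistence under Channel Errors}
A \textit{stray} is a timer client that is not aligned, or a slack client
with wait above $J_2$. Given $\delta>0$, the system is \textit{locked} at
slot $t$ if the strays have mass at most $\delta$ in each of the slots
$t-4P^2,\dots,t$, and the failed clock attempts have mass at most $\delta$ in
each of these slots before $t$.

\begin{corollary}\label{co:delta}
There is a positive $\delta\le\min\{\zeta/2,10^{-4}\}$, depending only on $a$
and $\zeta$, such that the following hold whenever the system is locked at
$t$.
\begin{enumerate}
\item The usages of the due timers, $H$, $G_A$ and $G_B$ in slot $t$ differ
from those of Lemma~\ref{le:pattern} by at most $10^{-4}$ in total.
\item All due timer clients are scheduled in slot $t$, and no aligned client
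is scheduled early.
\item If $P$ divides $t$, then slot $t+1$ costs at least $\zeta m/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Describe $H,G_A,G_B$ by the masses of their clients at each remaining rest
time. Under \eqref{eq:order} and without failures, the usages and the next
description are Lipschitz functions of the current description and the due
timer mass. By Lemma~\ref{le:order}, only strays can overtake a due clock
client. So strays and failures perturb each step by $O(\delta)$. Compare with
the evolution of Lemma~\ref{le:pattern}, started from the same description
$4P^2$ slots earlier. This gives 1) for small $\delta$.

The timers and the strays together have mass at most $1+2\zeta$, so all due
timer clients are scheduled. An early client is scheduled only if all of $V$
and $F$ are. By 1), there is no room for this in a guard slot, which gives
2). If $P$ divides $t$, the timers have usage at least $1+\zeta-\delta$. A
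mass at least $\zeta-\delta$ of $V$ is then left out, and it reaches its
threshold $1$.
\end{proof}

Fix this $\delta$. For an integer $k\ge1$ to be chosen later, put
\begin{align}\label{eq:constants}
\nonumber
\delta_1&=\delta/(4P), & D&=(k+1)(b+1)P,\\
\delta_2&=\delta/(4D), & J_2&=J_1+D.
\end{align}
A slot is \textit{lossy} if the failed attempts of the noisy classes in it
have mass above $\delta_1$. There is an \textit{alarm} at slot $t$ if the
failed clock attempts in slot $t$ have mass above $\delta_2$, or if more than
$k$ of the $D$ slots ending at $t$ are lossy.

\begin{lemma}\label{le:stay}
Suppose that at slot $t_0$ the system is locked, the timer clients that are
not aligned have mass at most $\delta/2$, and no wait exceeds $J_1$. Then the
system stays locked until the next alarm.
\end{lemma}
\begin{proof}
Call a period \textit{calm} if the system is locked throughout it and none of
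its slots is lossy. We first show that calm periods remove strays.

In any $20$ consecutive slots of $I$ in a calm period, each client of a
timer, guard or controller succeeds at most once. So the classes other than
$V,F,S$ have total usage below $8$, and Lemma~\ref{le:flush} applies. Hence a
slack client that does not fail is never kept waiting for $20$ slots of $I$.

Now fix a timer, with rest time $M$, and a residue $j\ne-1$ modulo $M$. We
claim that all its early clients are scheduled in some slot of residue $j$.
Consider $100$ consecutive such slots in the middle of $I$. Since $b=a+1$,
the pattern places the other timer or its guard in at most three of them.
Take a controller client that does not fail in this period. The gaps between
its services lie in $[M+9,M+60]$, and $6000<M$, so it is scheduled in at most
one of the $100$ slots. The noisy clients that do fail have mass at most
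$\delta/4$. Thus the controllers have usage at most $0.05$ in one of the
remaining $97$ slots.

In that slot, the whole timer and its own guard have usage at most $0.671$,
and $F$ has usage at most $0.1$. The other clock classes, and the clients of
$S$ with wait above $J_1$, have usage at most $0.001$. The sum is below $1$,
so some client of $S$ with wait at most $J_1$ is scheduled. This proves the
claim. Consequently, a timer client that is not aligned and does not fail
moves at least one phase towards $0$ in each calm period.

We now argue by induction. Suppose that the system is locked, with no alarm,
at $t_0,\dots,t$. By Corollary~\ref{co:delta}, a timer client loses alignment
or increases its phase only by failing. If $t+1\le t_0+D$, no wait at $t+1$
exceeds $J_2$, and the strays have mass at most
$\delta/2+D\delta_2\le\delta$.

Otherwise, the last $D$ slots contain $(b+1)P$ consecutive slots that are not
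lossy, and hence $b$ calm periods. A timer client can then be a stray at
$t+1$ only if it failed in the last $D$ slots. A slack client can be a stray
only if it failed in the first of these calm periods. The total mass is at
most $D\delta_2+P\delta_1\le\delta$. In both cases the system is locked at
$t+1$.
\end{proof}

\section{Reaching the Periodic Regime from Any State}
We now prescribe channel outcomes that lead to a locked state in bounded
time. Throughout this section, \textit{all attempts succeed except those of
the controllers}, whose outcomes we choose. In Lemmas~\ref{le:quiet} and
\ref{le:move} we assume that \eqref{eq:order} is obeyed. This is justified in
Lemma~\ref{le:steer}.

The system is \textit{closed} if a mass at least $1$ of controllers is due
and all their attempts fail. No early client is then scheduled, so the timers
keep their phases. We will move timer clients by lifting the closure in
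single slots, at times when the other classes do not interfere.

Fix a timer, with rest time $M$. The other timer, the other guard and $H$ are
called \textit{foreign}. Given two residues modulo $M$, the \textit{zone}
consists of the slots whose residue is within distance $100$ of one of them.
Put $R=400$.

\begin{lemma}\label{le:quiet}
Fix a timer and two residues, and keep the system closed. At some time
between $P$ and $P+P^2$ slots later, a \textit{quiet run} begins: whatever
outcomes the controllers have from then on, the foreign classes have total
usage at most $0.01$ in the zone during the next $RM$ slots.
\end{lemma}
\begin{proof}
All implied constants in this proof are absolute. Consider the closed
evolution over the $P^2$ slots in question. For a class with usage $u(t)$,
let $\bar u(j)$ be its average over the slots of residue $j$ modulo $M$. By
Table~\ref{tb:classes}, every clock class has $\sum_j\bar u(j)=O(1)$. We
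first show that
\begin{align}\label{eq:avg}
\max_j\bar u(j)=O(a^{-1/4})\quad\text{for each foreign class.}
\end{align}
For the other timer, $\bar u(j)=O(1/a)$, because $a$ and $b$ are coprime.

Next take a foreign class with $\theta\equiv-1\pmod M$. Let $x_j\le2/3$ be
the mass of our timer at phase $j$, and let $o(t)$ be the usage of the
foreign classes ranked above the given one. For $t\equiv j$,
\begin{align}\label{eq:flux}
u(t-\theta)\le(1+3x_j)u(t)+3o(t).
\end{align}
Indeed, if all due clients of the class are served at $t$, then
$u(t-\theta)\le u(t)$. If not, then $u(t-\theta)\le1\le u(t)+x_j+o(t)$. This
gives $3(u(t)+o(t))\ge1$, and so $x_j\le3x_ju(t)+2o(t)$.

Let $\xi=\max_j\bar o(j)+1/a$. Averaging \eqref{eq:flux} yields
$\bar u(j+1)\le(1+3x_j)\bar u(j)+O(\xi)$. Since $\sum_jx_j\le2/3$, we get
$\bar u(j)\le e^2\bar u(j-i)+O(i\xi)$ for $0\le i<M$. Averaging over
$0\le i<\lceil\xi^{-1/2}\rceil$ gives $\bar u(j)=O(\sqrt\xi)$. Applied to
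$H$, this is $O(a^{-1/2})$. Applied next to $G_A$, when $M=b$, it is
$O(a^{-1/4})$.

The remaining case is $G_B$ with $M=a$. From one service to the next, the
residue of a client advances by one plus its wait. It waits only in full
slots, and there are $O(aP)$ of these. It is also served $O(aP)$ times. Its
residue therefore goes around the circle $O(P)$ times, so it is served in
$O(P)$ of the $bP$ slots of residue $j$. This proves \eqref{eq:avg}.

Cut the interval into blocks of $(R+1)M$ slots. In at least half of them the
usage of $H$ is at most an absolute constant. Take such a block, and compare
the closed evolution with any other evolution from its start. The closed one
has $O(1)$ full slots in the block. So it serves, within the block, every
client of $H$ that is due during the first $RM$ slots. These clients thus
have mass $O(1)$, and the other evolution also has $O(1)$ full slots among
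its first $RM$.

A foreign client waits only in full slots, and it is served early $O(1)$
times. Hence its $i$-th service, if it falls in the first $RM$ slots of the
other evolution, is within $w$ slots of its $i$-th service in the closed one.
Here $w<M$ is an absolute constant. It therefore suffices that the closed
evolution have foreign usage at most $0.01$ in those slots of the block that
lie within distance $w$ of the zone. By \eqref{eq:avg}, this holds in more
than half of the blocks when $a$ is large.
\end{proof}

In a quiet run, let $g(j)$ be the usage of the timer's own guard at residue
$j$ during the first $M$ slots. If $x$ is the mass of the timer, then
\begin{align}\label{eq:own}
x+\sum_jg(j)\le5/3+\zeta\le1.67.
\end{align}
As before, $x_j$ denotes the current mass of the timer at phase $j$.

\begin{lemma}\label{le:move}
Let $j$ be within distance $5$ of one of the two residues of a quiet run. Let
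$t\equiv j$ be a slot of the run, other than the last, at least $3M$ slots
after its start and after any previous move. Let $\mu\ge0$ be a multiple of
$1/m$ with
\begin{align*}
\mu\le\min\{x_{j+1},\,0.88-x_j-g(j)\}.
\end{align*}
Then the outcomes of the controllers can be chosen so that a mass $\mu$
\textit{moves} from phase $j+1$ to phase $j$ in slot $t$, and the system is
closed again from slot $t+1$. No other client of this timer changes phase. A
phase of the other timer that holds more than $0.01$ loses no client.
\end{lemma}
\begin{proof}
Let $y(s)$ be the usage of the due clock clients in slot $s$. Over any $30$
consecutive slots of the zone, the sum of $y$ is at most $1.68$. In
particular, two consecutive slots of the zone cannot both be full.

We first bound the usage $u$ of the timer's own guard. Suppose that a due
mass $Q(s)>0$ of it is left out in slot $s$, where $s-1$ and $s$ are in the
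zone. Then $s$ is full, so $Q(s-1)=0$. The due clients of the timer and its
guard were therefore all served in slot $s-M$, and have mass at most $1$. So
$Q(s)$ is at most the foreign usage in slot $s$. Since
$u(s+1)\le u(s+1-M)+Q(s)$, summing over the run gives $u(t)\le g(j)+0.01$.

Let $\mu'$ be the mass of the other timer that is early in slot $t$. If the
system stayed closed, it would be served in slot $t+1$. By
Lemma~\ref{le:quiet}, $\mu'\le0.01$ and
\begin{align*}
y(t)+\mu'\le x_j+g(j)+0.02.
\end{align*}
If a mass $z$ of controllers is due in slot $t$, the early clients receive
the capacity $(0.9-y(t)-z)^+$. So for some $z\in[0,1]$ exactly $\mu$ of our
timer is served early. It remains to produce this $z$ without allowing early
service in any other slot.

All controllers are due by slot $t-a-39$. For $i=1,2,3$, let the attempts of
$Z_i$ succeed from slot $s_i=t+1-(a+50-10i)$ until slot $t-1$. Each of these
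classes is served within three slots, before the next one starts. A mass
$\sum_{i\le3}(1-y(s_i))>1$ of them becomes due at $t+1$, and none earlier.

Meanwhile $Z_4$ keeps the early clients out. Let a mass $1-z$ of it succeed
before slot $t$, as late as the capacities $1-y(s)$ allow. This takes at most
three slots. In each slot $s<t$, its due mass is then either $1$ or at least
$1-y(s)$, and in slot $t$ it is $z$. All other controller attempts fail. All
controllers are due again by slot $t+a+10$, in time for the next move.
\end{proof}

\begin{lemma}\label{le:steer}
There is a $T_0\ge P$, depending only on $a$ and $\zeta$, with the following
property. Let $J_1=T_0$ and let $m$ be large. From every state, the outcomes
in the next $T_0$ slots can be prescribed so that the hypotheses of
Lemma~\ref{le:stay} then hold, for a suitable origin of time. Only
controllers are required to fail.
\end{lemma}
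\begin{proof}
Let all attempts succeed for $P$ slots. The classes other than $V,F,S$ have
usage $O(a)$ in them, so Lemma~\ref{le:flush} applies. From then on no wait
exceeds the time since the start, and \eqref{eq:order} is obeyed. Now let the
controllers fail. After $2a$ slots the system is closed.

We gather the clients of one timer. Let $\varphi$ be a phase of largest mass,
and call the clients there the \textit{pile}. Suppose that more than
$\delta/4$ lies outside the pile. Some other phase then holds at least
$\delta/(4b)$. Divide its clients into two groups, the \textit{anchor} and
the \textit{runner}, each containing at least a third of them.

Wait for a quiet run for the current phases of the pile and the runner. Call
$j$ \textit{heavy} if $g(j)>0.8$, and \textit{clean} if $x+g(j)\le0.87$. By
Table~\ref{tb:classes}, any five residues include a clean one. By
\eqref{eq:own}, if one residue is heavy, then all the others are clean.
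Lemma~\ref{le:move} lets us move any available mass into a clean phase. It
also lets us move a mass up to $1/15$ into an empty phase that is not heavy.
There are two cases.
\begin{enumerate}
\item The residue $\varphi-1$ is heavy. Then the phase just below the runner
is clean, and we move the runner into it.
\item The residue $\varphi-1$ is not heavy. Let $\varphi-i$ be the first
clean residue below $\varphi$, so $i\le5$. None of
$\varphi-1,\dots,\varphi-i$ is heavy. Move all clients in the phases
$\varphi-i+1,\dots,\varphi$ to $\varphi-i$, nearest first, in groups of mass
at most $1/15$. This takes at most $15$ groups and $75$ moves, which fit into
the run. The new pile is at $\varphi-i$.
\end{enumerate}
Repeat this step, with a new quiet run each time. The pile travels fewer than
$M$ phases before it absorbs the anchor. Until then, the runner travels fewer
than $2M$ phases before it joins the pile. So within $3M$ steps the pile
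gains at least $\delta/(12b)$. After a bounded number of such gains, at most
$\delta/4$ lies outside it.

Do the same for the second timer. By Lemma~\ref{le:move}, the first pile
loses no client. Since $a$ and $b$ are coprime, some choice of time origin
gives both piles phase $0$. Finally, keep the system closed for at least
$4P^2$ more slots. The total duration is bounded in terms of $a$ and $\delta$
alone, and we let $T_0$ be this bound.
\end{proof}

\section{The Large Client Population Cost of the Index Policy}
\begin{theorem}\label{th:main}
For every $\rho\in(0,1]$ there are $c>0$, $\alpha\in(0,1)$ and twelve class
proportions with the following property. For every $\epsilon\in(0,1/2)$ there
are success probabilities in $(0,1)$ and thresholds of size
$O_\rho(\log(1/\epsilon))$ such that, for $\eta=0$ and all sufficiently large
multiples $N$ of a fixed integer:
\begin{enumerate}
\item $C_\text{ind}\ge cN$, for every initial state and every tie-breaking
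rule.
\item A fixed periodic schedule with at most $\rho\alpha N$ attempts per slot
has long-run average cost at most $\epsilon N$.
\end{enumerate}
For any $\eta>0$, the same holds with a common, sufficiently small energy
$E_n=E>0$.
\end{theorem}
\begin{proof}
The numbers $a$ and $\zeta$ determine $\delta$, $\delta_1$ and $J_1=T_0$.
Lemma~\ref{le:order} then supplies $q_0$. Put $C_0=2T_0\log(1/q_0)$, and
choose $k$ with $k\delta_1^2/4\ge2C_0$. This fixes $D$, $\delta_2$ and $J_2$
in \eqref{eq:constants}. Choose $q_*<1/2$ with
$4q_*^{\delta_2}\le e^{-2C_0}$. Finally, apply Lemma~\ref{le:order} with a
small $\lambda$.

We first bound the probability of entering the regime. Each slot has
$L\le2m$ attempts, and each outcome prescribed in Lemma~\ref{le:steer} has
probability at least $q_0$. Whatever the past, the prescription is thus
followed for the next $T_0$ slots with probability at least $e^{-C_0m}$.

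Alarms are much less likely. By Hoeffding's inequality, a slot is lossy with
conditional probability at most $e^{-\delta_1^2m/4}$, given the past. The
failed clock attempts in a slot have mass above $\delta_2$ with probability
at most $2^{2m}q_*^{\delta_2m}$. By union bounds, an alarm at a given slot
has probability at most
\begin{align}\label{eq:alarm}
(2^D+1)e^{-2C_0m}.
\end{align}

Let $r=\lceil me^{C_0m}\rceil$ and $t\ge rT_0+D$. Cut the $rT_0$ slots before
$t$ into $r$ intervals of length $T_0$. With probability at least $1-e^{-m}$,
the prescription is followed in at least one of them. By \eqref{eq:alarm},
the probability of an alarm in these slots or in the next $P$ is at most
$(rT_0+P)(2^D+1)e^{-2C_0m}$. This tends to zero as $m\to\infty$.

Hence, for large $m$ and uniformly in $t$, Lemma~\ref{le:stay} shows that the
system is locked at $t,\dots,t+P-1$ with probability at least $1/2$. On this
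event, Corollary~\ref{co:delta} gives a cost of at least $\zeta m/2$ in the
slots $t+1,\dots,t+P$. Since $N\le3am$,
\begin{align*}
C_\text{ind}\ge\frac{\zeta m}{4P}\ge\frac{\zeta}{12aP}\,N.
\end{align*}
This proves 1), with a constant that does not depend on $\lambda$.

For 2), schedule $V$ in every slot, each timer client once every $a$ slots,
and each slack client once every $a^2$ slots. Spread evenly, these attempts
need at most $(2\zeta+4/a)m+2\le\rho L$ channels. A client is at its
threshold only if all its attempts in the last $\tau$ slots failed. For
$A,B,V$ this has probability $O(\lambda)$. For a slack client it has
probability at most $2^{-\lfloor\tau/a^2\rfloor}$. By Lemma~\ref{le:order},
both are at most $\lambda^{c'}$ for small $\lambda$, where $c'>0$ depends
only on $\rho$. So the cost is at most $\epsilon N/2$ for some $\lambda$ with
$\log(1/\lambda)=O_\rho(\log(1/\epsilon))$, and the thresholds have the
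stated size.

If $\eta>0$, take $\eta E$ below $\epsilon/2$ and below all the indices used
above. The index policy is then unchanged, and the periodic schedule pays at
most $\epsilon N/2$ more.
\end{proof}

When $\epsilon<c$, the conclusion of the asymptotic optimality theorem of
\cite{GSKN} fails for these systems, so its Assumption~1 cannot be removed.
Nor can that conclusion be replaced by any bound
$C_\text{ind}/N\le f(C_\text{opt}/N)+o(1)$, where $C_\text{opt}$ is the
optimal cost and $f(s)\to0$ as $s\to0$.

The failure cannot be seen by linearizing the fluid model, which maps the
current masses in all states to their expected values one slot later.

\begin{proposition}\label{pr:local}
For the systems of Theorem~\ref{th:main}, the fluid model has a locally
attracting equilibrium, in which every client outside $S$ is scheduled
exactly when it is due or early.
\end{proposition}
\begin{proof}
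Under this rule, each class other than $S$ evolves by its own irreducible
aperiodic Markov kernel. At their stationary laws, these classes have total
usage $2\zeta+0.1+O(1/a)$. This leaves a capacity $s\in(0.8,0.9)$ for $S$.

Let $S_i(t)$ be the mass of $S$ in states $i$ and above. Suppose that
$S_1(t)<0.3$, and that the other classes are near their stationary laws. Then
all their due and early clients are scheduled, as are all clients counted in
$S_1(t)$. Only clients of $S$ in state $0$ are rationed. The other classes
therefore follow their kernels, which do not expand $\ell^1$ distances, and
they converge. The capacity $s(t)$ of $S$ stays near $s$ and tends to it.
Moreover,
\begin{align*}
S_1(t+1)=1-p\,s(t),\qquad S_{i+1}(t+1)=q\,S_i(t)
\end{align*}
for $1\le i<\tau$, where $p,q,\tau$ are the parameters of $S$. So $S_1$ stays
below $0.3$, and the masses of $S$ are stable and converge as well.
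\end{proof}

Theorem~\ref{th:main} is a worst-case statement. We have not optimized $c$ or
the number of classes, and our bound on the time needed to enter the regime
is exponential in $N$. The construction uses very unequal error
probabilities. We do not know whether the large-population cost ratio is
bounded when all clients have the same success probability.

\begin{thebibliography}{99}
\bibitem{GSKN} X. Guo, R. Singh, P. R. Kumar, and Z. Niu, ``Optimal
energy-efficient regular delivery of packets in cyber-physical systems,''
arXiv:1502.07809, 2015.
\bibitem{Whittle} P. Whittle, ``Restless bandits: Activity allocation in a
changing world,'' \emph{J. Appl. Probab.}, vol. 25A, pp. 287--298, 1988.
\bibitem{WW} R. R. Weber and G. Weiss, ``On an index policy for restless
bandits,'' \emph{J. Appl. Probab.}, vol. 27, pp. 637--648, 1990.
\bibitem{Verloop} I. M. Verloop, ``Asymptotically optimal priority policies
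for indexable and nonindexable restless bandits,'' \emph{Ann. Appl. Probab.},
vol. 26, 2016.
\bibitem{GGY} N. Gast, B. Gaujal, and C. Yan, ``Exponential convergence rate
for the asymptotic optimality of Whittle index policy,'' arXiv:2012.09064,
2020.
\bibitem{Hong23} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Restless bandits
with average reward: Breaking the uniform global attractor assumption,''
arXiv:2306.00196, 2023.
\bibitem{Ghosh} A. Ghosh, D. Nagaraj, M. Jain, and M. Tambe, ``Indexability
is not enough for Whittle: Improved, near-optimal algorithms for restless
bandits,'' arXiv:2211.00112, 2022.
\bibitem{GMS} S. Guha, K. Munagala, and P. Shi, ``Approximation algorithms
for restless bandit problems,'' \emph{J. ACM}, vol. 58, 2010.
\bibitem{Hong24} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Unichain and
aperiodicity are sufficient for asymptotic optimality of average-reward
restless bandits,'' arXiv:2402.05689, 2024.
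\bibitem{Maatouk} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``On
the optimality of the Whittle's index policy for minimizing the age of
information,'' arXiv:2001.03096, 2020.
\bibitem{Kriouile} S. Kriouile, M. Assaad, and A. Maatouk, ``On the global
optimality of Whittle's index policy for minimizing the age of information,''
arXiv:2102.02528, 2021.
\bibitem{KS} P. R. Kumar and T. I. Seidman, ``Dynamic instabilities and
stabilization methods in distributed real-time scheduling of manufacturing
systems,'' \emph{IEEE Trans. Autom. Control}, vol. 35, pp. 289--298, 1990.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of
Dynamical Systems}. Springer, 1984.
\bibitem{Ellison} G. Ellison, ``Basins of attraction, long-run stochastic
stability, and the speed of step-by-step evolution,'' \emph{Rev. Econ.
Stud.}, vol. 67, pp. 17--45, 2000.
\end{thebibliography}
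\end{document}
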